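# Optimal Inference for Scale in Sparse Partially Identified Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence count data determine log-fold changes only up to a common shift, the change in scale. Recent methods recover this shift by assuming that the most common effect is zero. We determine how much this assumption reveals when effects are measured with sampling noise. A unique mode alone permits no useful error control. If the effect distribution is unimodal, however, a single tuning-free confidence set is valid in finite samples, whatever fraction of features change. At every unimodal distribution, it excludes each scale that any valid method could exclude, using only polylogarithmically more features at a given noise level. For regular peaks we find the exact asymptotic width of the shortest valid interval, including its constant, and show that the same set attains it. With $D$ features and a fixed standard error $\sigma$, the half-width at a smooth peak is $2\pi\sigma/\sqrt{\log D}$, whatever the curvature. A point mass at zero gives a faster rate. The resulting differential abundance calls control the false discovery proportion and asymptotically match those of an analyst who knows the scale.

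## 1. Introduction

Microbiome and gene expression studies ask which features differ in absolute amount between two conditions. Sequencing measures proportions, so every log-fold change (LFC) is confounded with the change in total load. Scale-Reliant Inference treats this change as an unidentified parameter and carries uncertainty about it through the analysis (Nixon et al., 2022).

Sparsity offers a way to learn the missing parameter. LinDA places the mode of the estimated LFCs at zero (Zhou et al., 2022). Gu, Chiaromonte and Silverman (2025) turn this idea into a definition: a system is sparse when its LFC density has its mode at zero. The definition needs no sparsity level and allows most features to change. They prove consistency for the LFCs of the observed samples as sequencing depth and the number of features grow. They quantify uncertainty in the scale with a bootstrap and a Laplace approximation, assessed empirically.

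This leaves open how much uncertainty a scale model must carry. Too little invalidates all the tests at once, and too much discards what sparsity provides. It is also unknown whether one method can carry the right amount for spiked, sharply peaked and flat distributions alike.

We answer these questions in a Gaussian model for log-abundances. First, we show that a unique mode must be supplemented by a shape condition, and we adopt unimodality. Second, we construct a valid confidence set that is nearly optimal at each unimodal distribution separately (Theorem 1). Third, we compute the shortest attainable width exactly (Theorem 2). The set attains it without knowing the shape of the peak or the fraction of unchanged features. Fourth, we show that sparsity can asymptotically replace a measurement of scale, and we extend the exact width to unknown, unequal variances.

Section 2 states the model. Section 3 examines the limits of mode-based assumptions and reviews earlier work. Section 4 gives the main results, and Section 5 discusses their scope. All proofs are in the Supplementary Sections.

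## 2. An Overview of the Scale Problem with Finite Samples

Let $W_{dn}$ be the absolute abundance of feature $d\le D$ in sample $n\le N$. Let $x_n\in\{0,1\}$ be the condition, with group sizes $N_0$ and $N_1$. We assume

$$\log W_{dn}=a_d+\theta_d(x_n-\bar x)+\varepsilon_{dn},\qquad \theta_d\overset{\rm iid}{\sim}G,$$

with independent $N(0,\varsigma^2)$ errors. As in the theory of Gu et al. (2025), sequencing is deep enough that the proportions in each sample are known. The LFCs computed from these proportions are

$$X_d=\mu+\theta_d+\sigma Z_d,\qquad \mu=-\theta^\perp,\qquad \sigma^2=\varsigma^2(1/N_0+1/N_1). \tag{1}$$

Here $\theta^\perp$ is the LFC of total load and the $Z_d$ are independent standard normals. We take $\sigma$ as known until Section 4.4.

We work with (1) and treat $\mu$ as an unknown constant. Our procedure is shift-equivariant, so it does not matter that $\mu$ actually depends on $W$. The lower bounds also apply to methods that use all the proportions, because these can be simulated from the $X_d$.

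Write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. Let $P$ be the law of $X_d$. Hellinger distance is defined by $d_H^2(p,r)=\int(\sqrt p-\sqrt r)^2$. A confidence set is *honest* over a class if it covers $\mu$ with probability at least $1-\alpha$ for every $\mu$ and every $G$ in the class. Throughout, $\alpha\le1/4$.

## 3. Reviewing Mode-Based Assumptions and Their Limits

**Sampling noise moves the mode.** A kernel estimate computed from the $X_d$ targets the mode of $P$, which need not be $\mu$. For example, suppose all effects are nonnegative and some are positive. The density of $P$ then has a positive derivative on $(-\infty,\mu]$, so its mode exceeds $\mu$. Adding features does not remove this bias. This is compatible with the theorem of Gu et al. (2025), whose estimand and sparsity assumption concern the LFCs of the observed samples.

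**A unique mode is not enough.** Call a discovery false if it reports an increase when $\theta_d\le0$, or a decrease when $\theta_d\ge0$.

**Proposition 1.** *Consider the class of $G$ having a uniformly continuous density with a unique maximum at zero. The following hold under every $(\mu,G)$.*

*(a) A confidence set that is honest over this class contains each given real number with probability at least $1-\alpha$.*

*(b) A procedure with false discovery rate at most $q$ over this class makes any discovery with probability at most $2q$.*

The argument is in the tradition of Bahadur and Savage (1956) and Donoho (1988). A narrow peak of negligible mass can put the mode anywhere.

**Existing solutions.** Model (1) is the empirical null problem of Efron (2004). Cai and Jin (2010) estimate $\mu$ when the non-null effects have a sufficiently smooth distribution. Kotekal and Gao (2024) find the minimax estimation rate when a majority of effects are exactly zero. The closest work is Wang, Chai and Gao (2026). Under a null majority, they find the minimax order of honest interval length, which is $\sigma/\sqrt{\log D}$ at a fixed non-null fraction. Their method checks positive definiteness of a characteristic function, a property also used in our proofs. Burman, Datta and Ogburn (2026) obtain inference under a plurality rule as the noise vanishes.

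For the mode of a unimodal law, Paul and Kuchibhotla (2025) give finite-sample confidence sets from noise-free data. With noise, Wieczorek (2010) and Meister (2011) study point estimation. Schmidt-Hieber, Munk and Dümbgen (2013) give confidence statements when the error's Fourier transform decays polynomially, which excludes Gaussian errors. We know of no earlier result for the noisy problem that gives optimality at each distribution or an exact optimal width.

## 4. Optimal Scale Intervals

Let $\mathcal U_m$ be the set of laws whose distribution function is convex on $(-\infty,m)$ and concave on $(m,\infty)$. An atom at $m$ is allowed.

**Definition 1.** *A system is unimodal-sparse if $G\in\mathcal U_0$.*

This is the unimodal assumption of Stephens (2017). It includes the usual spike-and-slab, Laplace and horseshoe laws. It requires no symmetry, no moments and no exactly unchanged feature. From now on, "honest" refers to this class.

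### 4.1 A Confidence Set That Adapts to Every System

Let $\hat P$ be the empirical law of the $X_d$. Call a law $R$ *compatible* with the data if

$$\Big|\sqrt{R(I)}-\sqrt{\hat P(I)}\Big|\le\eta:=2\sqrt{\log(32D^2/\alpha)/D}\quad\text{for every interval }I.$$

Define

$$\mathcal C=\{m:\ H*\varphi_\sigma\text{ is compatible for some }H\in\mathcal U_m\},$$

and let $\mathcal E$ be the event that $P$ is compatible. The confidence set for $\theta^\perp$ is $-\mathcal C$. For each $m$, the constraints on $H$ are linear.

Projecting a confidence band in this way is the $F$-localization of Ignatiadis and Wager (2022). Compton and Valiant (2025) compare square roots of interval counts in noise-free location estimation. Benchmarks for individual distributions follow Donoho and Liu (1991) and Cai, Low and Xia (2013). Our contribution is to show that this simple set is optimal.

**Theorem 1.** *There is a universal constant $C$ such that the following holds for every $D$, $\sigma$, $\mu$ and $G\in\mathcal U_0$. The event $\mathcal E$ has probability at least $1-\alpha$. On $\mathcal E$, we have $\mu\in\mathcal C$, and every $m\in\mathcal C$ satisfies*

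$$\inf_{H\in\mathcal U_m}d_H(P,H*\varphi_\sigma)\le\frac{C\Lambda^6}{\sqrt D},\qquad \Lambda=\log(D/\alpha)+\frac{|m-\mu|}{\sigma}. \tag{2}$$

*For any fixed $m$ satisfying (2), every honest confidence set based on $n$ features contains $m$ with probability at least $1-\alpha-C\Lambda^6\sqrt{n/D}$.*

Suppose some honest method, possibly designed for the true $G$, excludes $m$ with probability $1/2$ using $n$ features. Theorem 1 says that $\mathcal C$ excludes $m$ on $\mathcal E$ once $D/n$ exceeds a constant times $\Lambda^{12}$. This ratio is polylogarithmic for all shifts within $\sigma\log D$ of the truth.

### 4.2 The Exact Amount of Scale Uncertainty

Say that $G\in\mathcal U_0$ has a *regular peak of order* $\beta>-1$ if:

- it has an atom $\pi_0\in[0,1)$ at zero and a continuously differentiable density $g$ elsewhere, with $g'\ne0$;
- $|g'(x)|\sim\kappa_\pm|x|^{\beta-1}$ as $x\to0^\pm$, for some $\kappa_\pm>0$;
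- when $\pi_0=0$, also $\kappa_+=\kappa_-$ and $g(x)-g(-x)=o(|x|^\beta)$ as $x\to0$.

A smooth peak has $\beta=2$, and the last condition is then automatic. The Laplace law has $\beta=1$ and the horseshoe has $\beta=0$.

Fix $G$ and $\alpha$, and let $D\to\infty$ with $\sigma=\sigma_D$ bounded. Put

$$S=D\sigma^{1+\beta+\max(\beta,0)},\qquad T=\sqrt{\log S}/\sigma .$$

We make two assumptions.

- **(A1)** As $|x|\to\infty$, either $\log|g'(x)|\ge-o(x^2)$, or else $\log|g'(x)|\ge-O(x^2)$ and $\sigma\to0$.
- **(A2)** $S\ge D^c$ for some $c>0$. If $\pi_0>0$, then also $\sigma=D^{-o(1)}$.

Assumption (A1) is used only for the lower bound. Assumption (A2) holds whenever $N$ is fixed.

Let $j$ be the first positive zero of the Bessel function $J_{(\beta-1)/2}$. With $\xi=(2\pi)^{-1}\log(\kappa_-/\kappa_+)$, define

$$A=\frac{2\pi\sqrt{\kappa_+\kappa_-}\;\Gamma(\beta+3)\Gamma(\beta+4)}{|\Gamma(2+\beta/2+i\xi)|^2},\qquad
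\omega=\begin{cases}2j/T,&\pi_0=0,\\[2pt] \sqrt{A/\pi_0}\;T^{-(\beta+3)/2},&\pi_0>0.\end{cases}$$

**Theorem 2.** *Let $G$ have a regular peak, assume (A1) and (A2), and fix $\epsilon\in(0,1)$.*

*(a) For all large $D$, on $\mathcal E$,*

$$\mathcal C\subset[\mu-(1+\epsilon)\omega,\ \mu+(1+\epsilon)\omega].$$

*(b) Every honest confidence set contains each $m$ with $|m-\mu|\le(1-\epsilon)\omega$ with probability at least $1-\alpha-o(1)$, uniformly in $m$. In particular, every honest interval has length at least $2(1-\epsilon)\omega$ with probability at least $1-2\alpha-o(1)$.*

Thus $\omega$ is the exact optimal half-width, and adaptation costs nothing even in the constant. Some cases follow.

| Effect distribution | Optimal half-width |
|---|---|
| Smooth peak, $g''(0)<0$ | $2\pi\sigma/\sqrt{\log(D\sigma^5)}$ |
| Laplace | $(4.809\ldots)\,\sigma/\sqrt{\log(D\sigma^3)}$ |
| Horseshoe | $\pi\sigma/\sqrt{\log(D\sigma)}$ |
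| Atom $\pi_0$ and Laplace slab of scale $b$ | $16\sqrt{(1-\pi_0)/\pi_0}\;\sigma^2/(b\log D)$ |

The first row has a simple interpretation. The data reveal the frequencies of $g$ only up to $T$. A histogram of $g$ with jumps at the nonzero multiples of $2\pi/T$ has nearly the same low frequencies. Its top is flat on $[-2\pi/T,2\pi/T]$, and any point there could be the mode.

The theorem also constrains Bayesian scale models. At fixed $N$, credible intervals that shrink polynomially in $D$ at such a $G$ cannot be honest. At a smooth peak, the required width does not depend on the curvature to first order, although curvature is what a Laplace approximation measures.

### 4.3 From Scale to Discoveries

Let $[m_-,m_+]$ be the closed convex hull of $\mathcal C$. At threshold $t$, report an increase when $X_d\ge m_++\sigma t$ and a decrease when $X_d\le m_--\sigma t$. Let $R_t$ be the number of reports. For $q\in(0,1)$, use the smallest $t\ge0$ with

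$$D\Big(\sqrt{2\bar\Phi(t)}+\eta\Big)^2\le qR_t.$$

Report nothing if there is no such $t$ or if $\mathcal C$ is empty.

**Corollary 1.** *For every $G\in\mathcal U_0$, the false discovery proportion is at most $q$ with probability at least $1-2\alpha$.*

*Suppose further that zero is the only mode of $G\ne\delta_0$, that $\sigma$ is fixed, and that $\alpha=1/D$. Then a positive limiting fraction of features is reported. The list differs in $o_p(D)$ features from that of the two-sided Benjamini–Hochberg procedure at level $q$ with $\mu$ known.*

### 4.4 Unknown Variances and Secondary Modes

Suppose the standard errors $\sigma_d$ are iid, independent of the effects, from an unknown fixed law with compact support in $(0,\infty)$. Let $\sigma_{\min}$ be the smallest point of this support. Two samples from one condition give rescaled log-ratios $X_d^0=\mu_0+\sigma_dZ_d^0$, with $\mu_0$ unknown. Retain $m$ if there are $H\in\mathcal U_m$ and a continuous symmetric law $E$ such that $H*E$ is compatible with the $X_d$ and a translate of $E$ is compatible with the $X_d^0$. Use level $\alpha/2$ in both checks.

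**Corollary 2.** *This set is honest, and Theorem 2 holds for it with $\sigma=\sigma_{\min}$.*

Unimodality is also needed only near the peak. Fix a resolution $\delta>0$, and call a closed interval of length $\delta$ *heaviest* if it has the largest mass among such intervals. Let $\mathcal U_m^\delta\supset\mathcal U_m$ contain the laws that are unimodal about $m$ on $(m-4\delta,m+4\delta)$ and have a heaviest interval containing $m$.

**Corollary 3.** *Fix $\sigma$, and replace $\mathcal U_m$ by $\mathcal U_m^\delta$ in the definition of $\mathcal C$. The resulting set is honest over $\mathcal U_0^\delta$. It satisfies Theorem 2(a) at each $G\in\mathcal U_0^\delta$ that meets the regular peak conditions near zero and whose heaviest intervals all contain zero.*

## 5. Discussion

Unimodal sparsity supports valid inference on absolute changes even when every feature changes. At fixed $N$ and a regular peak, it provides information about scale at a logarithmic rate in the number of features. This is enough to recover, asymptotically, the discoveries available with a known scale. An empty $\mathcal C$ rejects the model at level $\alpha$. No compositional data can check that the mode corresponds to no change, so that remains a biological assumption.

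The results have limitations. They assume independent features, Gaussian errors and deep sequencing. The exponent in Theorem 1 has not been optimized. Theorem 2 is a first-order result in $\log D$ and may be a rough guide for a few hundred taxa. We report no numerical study. In practice, $\eta$ can be replaced by the exact quantile of the compatibility statistic, which is distribution-free. Dependence among features and finite depth remain open.

## Supplementary Section 1. Lemmas

We set $\mu=0$, write $\varphi=\varphi_1$, and use $\hat f(t)=\int e^{itx}f(x)\,dx$. A prime on a measure denotes its derivative as a distribution.

By Khinchine's theorem (Dharmadhikari and Joag-Dev, 1988, Theorem 1.3), $H\in\mathcal U_m$ exactly when $H$ is a mixture, over $y\sim Q_H$, of the uniform laws between $m$ and $y$. Integrating over each uniform law gives

$$\int\{(x-m)\phi(x)\}'\,dH=\int\phi\,dQ_H,\qquad\text{that is,}\qquad Q_H=-(x-m)H'. \tag{3}$$

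The left side is therefore nonnegative when $\phi\ge0$. Johnson and Rogers (1951) used the polynomial version of this fact.

**Lemma 1.** *Let $H\in\mathcal U_m$ and $r=H*\varphi$. Then $r(y)\le2r(x)$ whenever $x$ lies between $m$ and $y$. Also $r(x)\ge\bar\Phi(|x-m|)\sup r$ for all $x$.*

*Proof.* Both claims are preserved under mixtures, reflection and limits. So take $m=0$ and $H$ uniform on $[0,t]$. Then $r$ is symmetric about $t/2$ and decreases away from it. Moreover $r(0)=\{\Phi(t)-1/2\}/t\ge r(t/2)/2$, which gives the first claim.

For $x\ge0$, log-concavity gives $\bar\Phi(x+t)\le2\bar\Phi(x)\bar\Phi(t)$. Hence

$$r(x)\ge r(-x)=\{\bar\Phi(x)-\bar\Phi(x+t)\}/t\ge2\bar\Phi(x)r(0)\ge\bar\Phi(x)\sup r.\qquad\square$$

The next lemma drives both theorems. It localizes a perturbation by multiplying its derivative by a Gaussian function, an operation that can be followed exactly through the noise.

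**Lemma 2.** *Let $G$ be a law, $p=G*\varphi$, and $\Delta$ a real tempered distribution. For $\gamma>0$ and $a\in\mathbb R$, put $\chi(x)=e^{-\gamma x(x-a)}$, $s^2=1/(1+2\gamma)$ and*

$$b(x)=s\,e^{\gamma a^2/4-\gamma s^2(x-a/2)^2}\,(\Delta*\varphi_s)'\big(a/2+s^2(x-a/2)\big).$$

*Suppose $b$ is integrable and $Q^*=-(x-m)(G'+\chi\Delta')$ is a finite positive measure. Let $I_x$ be the half-line starting at $x$ and pointing away from $m$, and put*

$$\zeta(x)=\int_{I_x}|b|+\bar\Phi(|x-m|)\int|b|.$$

*Then some $H^*\in\mathcal U_m$ satisfies $d_H^2(p,H^**\varphi)\le4\int\min(\zeta,\zeta^2/p)$.*

*Proof.* Let $H_1$ be the mixture of uniform laws with endpoint $m$ and mixing measure $Q^*$. By (3), $(x-m)(H_1'-G'-\chi\Delta')=0$. Thus $H_1'-G'=\chi\Delta'+c\,\delta_m$ for some constant $c$.

Completing the square in $\chi(y)\varphi(x-y)$ shows that $(\chi\Delta')*\varphi=b$. Hence $f_1=H_1*\varphi-p$ satisfies $f_1'=b+c\,\varphi(\cdot-m)$. Since $f_1$ vanishes at $\pm\infty$, we have $c=-\int b$. Integration over $I_x$ gives $|f_1|\le\zeta$, and so

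$$d_H^2(p,H_1*\varphi)\le\int\min(\zeta,\zeta^2/p).$$

Normalizing $H_1$ at most doubles this distance. If $H_1=0$, the claimed bound is trivial. $\square$

For the last lemma, let $w(x)=\kappa_\pm|x|^\beta$ for $\pm x>0$, and $\|F\|^2=\int F^2w$. Let $\mathcal F_\tau$ be the real Schwartz functions with Fourier transform supported in $[-\tau/2,\tau/2]$. For $F\in\mathcal F_\tau$, write

$$\tilde F=F^2-F(0)^2\,\mathbf 1_{[-1/\tau,1/\tau]}.$$

Fix $U\in\mathcal F_1$, the Fourier transform of a smooth even probability density supported in $[-1/2,1/2]$. It is even and positive on $[-1,1]$, with $|U|\le U(0)=1$.

**Lemma 3.** *The following hold for $F\in\mathcal F_\tau$, with $C$ depending only on $w$.*

*(a) $F(0)^2\le C\tau^{\beta+1}\|F\|^2$ and $\int|\tilde F|\,w/|x|\le C\tau\|F\|^2$.*

*(b) If $\kappa_+=\kappa_-$, then $\big|\int\tilde Fw/x\big|\le\tau\|F\|^2/(2j)$, and the constant is sharp.*

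*(c) $\inf\{\|xK\|^2:K\in\mathcal F_\tau,\ K(0)=1\}=A\tau^{-\beta-3}$.*

The quantity in (c) is a Christoffel function. For symmetric weights it appears in Holt and Vaaler (1996), and for the asymmetric kernels see Eichinger, Lukić and Woracek (2024). We include a direct proof.

*Proof.* By dilation, take $\tau=1$.

(a) For $f\in L^2$ with spectrum in $[-1,1]$, we have $\int f^2\le C\int_{|x|>1}f^2$ (Amrein and Berthier, 1977). Taking $f=FU$ gives $\int(FU)^2\le C\|F\|^2$. By Fourier inversion, $FU$ and its derivative are bounded by $C\|F\|$. The same then holds for $F$ and $F'$ on $[-1,1]$. Both inequalities follow, because $w$ is locally integrable.

(b) We use Theorem 6(i) of Carneiro et al. (2023), after dilation. It states that $\|xK\|\ge2j\|K\|$ for entire $K$ of exponential type at most $1/2$ with $\|xK\|<\infty$. Equality holds for the even function

$$K_*(x)=x^{-\nu}J_\nu(x/2)/(x^2-4j^2),\qquad \nu=(\beta-1)/2.$$

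Write $F=F_e+xK$ with $F_e$ and $K$ even. Then

$$\Big|\int\tilde Fw/x\Big|=2\Big|\int F_eKw\Big|\le\frac{2\|F_e\|\,\|xK\|}{2j}\le\frac{\|F\|^2}{2j}.$$

For sharpness, let $K_\delta(x)=K_*((1-\delta)x)U(\delta x)\in\mathcal F_1$, take $F=(2j+x)K_\delta$, and let $\delta\to0$. Dominated convergence applies because

$$|K_*(x)|\le C(1+|x|)^{-\beta/2-2}. \tag{4}$$

(c) Put $z=1+\beta/2+i\xi$ and $\kappa=\sqrt{\kappa_+\kappa_-}$. With principal branches, $x^2w(x)=\kappa(ix)^z(-ix)^{\bar z}$. Now define

$$K_*(x)=e^{ix/2}\int_0^1t^z(1-t)^{\bar z}e^{-ixt}\,dt,\qquad V(x)=\int_0^\infty y^z(y-ix)^{\bar z}e^{-y}\,dy.$$

The substitution $t\mapsto1-t$ shows that $K_*$ is real. It has type $1/2$, and $K_*(0)=|\Gamma(z+1)|^2/\Gamma(\beta+4)$.

Deform $[0,1]$ into the two rays $t=y/(ix)$ and $t=1+y/(ix)$, $y>0$. This gives

$$x^2w(x)K_*(x)=\kappa\,\frac{e^{ix/2}V(x)-e^{-ix/2}\overline{V(x)}}{ix}.$$

Since $|V(x)|\le C(1+|x|)^{1+\beta/2}$, the bound (4) holds for this $K_*$ too.

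For $K\in\mathcal F_1$, the function $e^{ix/2}KV$ is analytic and rapidly decreasing in the upper half-plane, and is $C^1$ up to the boundary. The principal value of $\int e^{ix/2}KV/(ix)$ is therefore $\pi K(0)V(0)$, where $V(0)=\Gamma(\beta+3)$. Adding the complex conjugate gives

$$\int KK_*\,x^2w=2\pi\kappa\,\Gamma(\beta+3)\,K(0).$$

Applying this to the approximants $K_\delta$ yields $\|xK_*\|^2=2\pi\kappa\Gamma(\beta+3)K_*(0)$. Cauchy–Schwarz then gives $\|xK\|^2\ge AK(0)^2$, with equality in the limit along $K_\delta$. $\square$

## Supplementary Section 2. Proof of Theorem 1

**Coverage.** We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Consider a class of sets that picks out at most $n_0$ subsets of any $2D$ points. Each of $\sup(P-\hat P)/\sqrt P$ and $\sup(\hat P-P)/\sqrt{\hat P}$ exceeds $2\sqrt{\log(4n_0/\delta)/D}$ with probability at most $\delta$.

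For intervals, take $n_0=4D^2$ and $\delta=\alpha/2$. Since $|\sqrt x-\sqrt y|\le|x-y|/\sqrt{\max(x,y)}$, the event $\mathcal E$ has probability at least $1-\alpha$. On it, $0\in\mathcal C$.

**Setup for (2).** Rescale so that $\sigma=1$. On $\mathcal E$, let $m\in\mathcal C$, with witness $H\in\mathcal U_m$ and $R=H*\varphi$. With $\epsilon=2\eta$,

$$\big|\sqrt{R(I)}-\sqrt{P(I)}\big|\le\epsilon\quad\text{for all intervals }I. \tag{5}$$

We may assume $\epsilon\le e^{-2}$, since otherwise (2) is trivial. Let $p$ and $r$ be the densities of $P$ and $R$. Put

$$L=\log(1/\epsilon)+|m|\in[2,\Lambda],\qquad f=r-p,\qquad\rho=r+\epsilon^2.$$

Jensen's inequality gives $|r'|\le r\sqrt{2\log(1/r)}$ (Jiang and Zhang, 2009, Lemma A.1). Treating $r\ge\epsilon^2$ and $r<\epsilon^2$ separately, we find that $\log\rho$ is $2\sqrt L$-Lipschitz.

**Step 1: from intervals to derivatives.** Fix $y\in\mathbb R$. Let $\delta=\epsilon\sqrt{\rho(y)}\in[e^{-2L},1]$ and $\mathcal I(z)=\int_y^{y+z}f$. Since $|f(x+it)|\le e^{t^2/2}$, the function $\mathcal I$ is entire with $|\mathcal I(z)|\le e^{|z|^2}$. By (5) and the Lipschitz bound, $|\mathcal I|\le C\delta$ on $[-L^{-1/2},L^{-1/2}]$.

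Apply the three circles theorem to $z\mapsto\mathcal I\big(L^{-1/2}(z+1/z)/2\big)$ on $1\le|z|\le e$. For $0\le u\le1$, the image of $1\le|z|\le e^u$ contains the disc of radius $uL^{-1/2}$. On that disc, $|\mathcal I|\le C\delta^{1-u}\le C\delta e^{2Lu}$. For $|z|\ge L^{-1/2}$ we have $\delta\exp(2L^{3/2}|z|)\ge1$. Therefore

$$|\mathcal I(z)|\le C\delta\exp(2L^{3/2}|z|+|z|^2)\quad\text{for all }z\in\mathbb C.$$

Cauchy's estimate on circles of radius $L^{-3/2}$ gives

$$|f(y)|\le CL^{3/2}\delta,\qquad|f'(y+it)|\le CL^3\delta\exp(2L^{3/2}|t|+2t^2). \tag{6}$$

Take $\gamma=L^{-3}$ and $s^2=1/(1+2\gamma)$, so that $1-s^2\le\min(2\gamma,1/5)$. Let $\Delta=H-G$. For standard normal $Z$, we have $(\Delta*\varphi_s)'(y)=\mathbb E f'(y+i\sqrt{1-s^2}\,Z)$. Hence

$$|(\Delta*\varphi_s)'(y)|\le CL^3\epsilon\sqrt{\rho(y)}. \tag{7}$$

**Step 2: localization.** Apply Lemma 2 with $a=m$. By (3),

$$Q^*=\chi\,Q_H+\frac{(1-\chi(x))(x-m)}{x}\,Q_G.$$

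The second multiplier is smooth and bounded. It is nonnegative because $1-\chi$ has the sign of $x(x-m)$. So $Q^*$ is finite and positive.

The argument of $(\Delta*\varphi_s)'$ in $b(x)$ is within $2\gamma|x-m/2|$ of $x$. Moving it to $x$ changes $\sqrt\rho$ by a factor of at most $\exp(\sqrt\gamma|x-m/2|)$. Since $\gamma m^2\le1$, (7) gives

$$|b(x)|\le CL^3\epsilon\sqrt{\rho(x)}\,e^{-\sqrt\gamma|x-m|}.$$

Both inequalities of Lemma 1 hold for $\rho$. Applying one to each term of $\zeta$ gives

$$\zeta(x)\le CL^{9/2}\epsilon\sqrt{\rho(x)}\,e^{-\sqrt\gamma|x-m|}.$$

The first bound in (6) implies $\sqrt\rho\le\sqrt p+CL^{3/2}\epsilon$. Thus $\zeta\le\epsilon_1(\sqrt p+\epsilon_1)e^{-\sqrt\gamma|x-m|}$, with $\epsilon_1=CL^{9/2}\epsilon$. Separating $\sqrt p\le\epsilon_1$ from $\sqrt p>\epsilon_1$ yields

$$\int\min(\zeta,\zeta^2/p)\le4\epsilon_1^2\int e^{-\sqrt\gamma|x-m|}dx\le CL^{21/2}\epsilon^2\le C\Lambda^{12}/D.$$

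This proves (2).

**Comparison with other sets.** An honest set covers $m$ with probability at least $1-\alpha$ under every $H\in\mathcal U_m$. The total variation distance between $n$-fold products is at most $\sqrt n\,d_H$. The last claim follows. $\square$

## Supplementary Section 3. Proof of Theorem 2

The mixing measure of $G$ is $Q=\pi_0\delta_0+k(x)\,dx$, where $k(x)=-xg'(x)$. Define

$$\mathcal B(\phi)=\int\frac{\phi(x)-\phi(0)}{x}\,dQ,\qquad\mathcal L_m(\phi)=\int\phi\,dQ-m\,\mathcal B(\phi),$$

where the quotient equals $\phi'(0)$ at zero. For Schwartz $\phi$, we have $\mathcal B(\phi)=\int\phi'\,dG$, so $\mathcal L_m$ is the distribution $-(x-m)G'$. For every $h>0$,

$$\mathcal B(\phi)=\pi_0\phi'(0)+\int\big(\phi-\phi(0)\mathbf 1_{[-h,h]}\big)\frac kx+\phi(0)\{g(-h)-g(h)\}. \tag{8}$$

Put $M=\sigma^{\beta+1}$ and $B=\sigma^{1+\min(\beta,0)}$, so that $S=DM^2/B$ and $M\le CB$. By *standardized units* we mean that all locations are divided by $\sigma$. In these units $T=\sqrt{\log S}$, and $\omega$ is $2j/T$ or $\sqrt{MA/\pi_0}\,T^{-(\beta+3)/2}$.

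The following facts hold in standardized units, uniformly for large $D$.

- **(F1)** $k(x)/\{Mw(x)\}\to1$ as $x\to0$.
- **(F2)** As $h\to0$, $g(\pm h)=o(1/h)$. If $\pi_0=0$, then $g(-h)-g(h)=o(Mh^\beta)$.
- **(F3)** $P([-x,x])\le D^{o(1)}B(1+x)$ for $x\ge0$.
- **(F4)** For each $\gamma>0$ there is $c>0$ with $k\ge cMw\,e^{-\gamma x^2}$ and $p\ge cB\,e^{-\gamma x^2}$.

Facts (F1) and (F2) follow from the regular peak conditions, since $\sigma$ is bounded. For (F3), integrating $g'$ gives $G([-1,1])\le D^{o(1)}B$ when $\pi_0=0$. When $\pi_0>0$ this holds because $B=D^{-o(1)}$. Concavity of $x\mapsto G([-x,x])$ and convolution with $\varphi$ then give (F3).

The first part of (F4) follows from (A1) and the continuity and positivity of $k/w$. Integrating $|g'|$ gives $g\ge cBe^{-\gamma x^2}$ for every $\gamma$; this is done in the original units if $\beta>0$ and in standardized units otherwise. Convolution gives the bound on $p$.

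### Part (a)

Start in the original units, with $\epsilon$ small. Let $\tau=(1-\epsilon)T$ and $\phi(x)=F(\tau x)^2$, where $F\in\mathcal F_1$ ranges over a bounded set of Schwartz functions. Let $m\in\mathcal C$ have witness $H$. We first show that on $\mathcal E$,

$$\int\psi\,d(H-G)=o(\tau^{-\beta-1})\quad\text{for }\psi=(x\phi)'\text{ and }\psi=\phi'/\tau. \tag{9}$$

Pass to standardized units, where $\psi$ has spectrum in $|t|\le(1-\epsilon)\sqrt{\log S}$. Define $\psi_1$ by $\hat\psi_1=e^{t^2/2}\hat\psi$, so that $\psi_1*\varphi=\psi$. With $f=(H-G)*\varphi$,

$$\int\psi\,d(H-G)=\int\psi_1f=-\int\psi_1'(x)\Big(\int_0^xf\Big)dx.$$

By (5), (F3) and $DB\ge cS$, the inner integral is at most $D^{o(1)}\sqrt{B/D}\,(1+|x|)$ in absolute value. Cauchy–Schwarz and Plancherel's identity give

$$\int(1+|x|)|\psi_1'|\le C\|(1+x^2)\psi_1'\|_{L^2}\le D^{o(1)}S^{(1-\epsilon)^2/2}.$$

Since $\sqrt{B/D}=MS^{-1/2}$, the product is $O(MD^{-c})$ for some $c>0$. This proves (9).

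Return to the original units. By (3) for $H$, and (9),

$$m\{\mathcal B(\phi)+o(\tau^{-\beta})\}\le\int\phi\,dQ+o(\tau^{-\beta-1}). \tag{10}$$

Outside any fixed neighborhood of zero, $\phi$ is smaller than every power of $1/\tau$. So $k\sim w$ and (8), with $h=1/\tau$, give

$$\int\phi\,dQ=\pi_0F(0)^2+\tau^{-\beta-1}\{\|F\|^2+o(1)\},$$

$$\mathcal B(\phi)=2\pi_0\tau F(0)F'(0)+\tau^{-\beta}\Big\{\int\tilde Fw/x+o(1)\Big\}+F(0)^2\{g(-h)-g(h)\}.$$

If $\pi_0=0$, use Lemma 3(b) to choose $F$ with $\int\tilde Fw/x\ge(1-\epsilon)\|F\|^2/(2j)>0$. Then (10) gives $m\le(1+C\epsilon)\omega$ for large $D$.

If $\pi_0>0$, use Lemma 3(c) to choose $K\in\mathcal F_1$ with $K(0)=1$ and $\|xK\|^2\le(1+\epsilon)A$. Take

$$F=xK+aU,\qquad a=\sqrt{A/\pi_0}\,\tau^{-(\beta+1)/2}\to0.$$

Then $\int\phi\,dQ\le(2+\epsilon+o(1))A\tau^{-\beta-1}$ and $\mathcal B(\phi)=(2+o(1))\pi_0a\tau$. The latter dominates $\tau^{-\beta}$ because $\beta>-1$. Again (10) gives $m\le(1+C\epsilon)\omega$.

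Reflection leaves $\omega$ unchanged and bounds $m$ from below. As $\epsilon$ is arbitrary, (a) follows.

### Part (b)

Work in standardized units, with $\epsilon$ small. It suffices to find, uniformly for $|m|\le(1-C\epsilon)\omega$, a law $H^*\in\mathcal U_m$ with $Dd_H^2(p,H^**\varphi)\to0$. Constants multiplying $\epsilon$ below do not depend on $\epsilon$.

**Step 1: reweighting to a near power law.** Let $\gamma=\epsilon/2$ and $\chi=e^{-\gamma x^2}$. By (F1) and (F4), there is a constant $c_1$ such that $u(x)=U(c_1x)$ satisfies $(1-\epsilon)Mw\chi u^2\le k$ everywhere. Put

$$v=\min\Big\{\frac1{\chi u^2},\ \frac{(1+\epsilon)Mw}{k}\Big\},\qquad v(0)=1.$$

Then $|vk-Mw|\le\epsilon Mw$. By (F1), on a fixed neighborhood of zero $v$ equals the smooth even function $1/(\chi u^2)$.

**Step 2: a quadratic inequality.** Let $T_1=(1+\epsilon)T$, $\tau=T_1+c_1$ and $h=1/\tau$. We claim that for large $D$,

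$$\mathcal L_m(vF^2)\ge0\quad\text{for all }F\in\mathcal F_\tau\text{ and }|m|\le(1-C\epsilon)\omega. \tag{11}$$

Put $\mathcal N=\pi_0F(0)^2+M\|F\|^2$, so that $\int vF^2dQ\ge(1-\epsilon)\mathcal N$. By (8),

$$\mathcal B(vF^2)=2\pi_0F(0)F'(0)+\int\tilde F\,\frac{vk}x+F(0)^2e_h,$$

where

$$e_h=\int_{-h}^h(v-1)\frac kx+g(-h)-g(h).$$

The integral in $e_h$ is $O(Mh^{\beta+2})$.

If $\pi_0=0$, then $e_h=o(Mh^\beta)$ by (F2). Lemma 3(a) and (b) give

$$|\mathcal B(vF^2)|\le\{1/(2j)+C\epsilon+o(1)\}\,\tau\mathcal N.$$

If $\pi_0>0$, then $e_h=o(\tau)$. By Lemma 3(a), the last two terms of $\mathcal B(vF^2)$ are $O(\tau\mathcal N)$. Apply Lemma 3(c) to $K(x)=\{F(x)-F(0)U(\tau x)\}/x$, for which $K(0)=F'(0)$. This gives

$$|F'(0)|\le A^{-1/2}\tau^{(\beta+3)/2}\|F\|+C\tau|F(0)|.$$

Since $2\sqrt{\pi_0M}\,|F(0)|\,\|F\|\le\mathcal N$,

$$|\mathcal B(vF^2)|\le\Big\{\sqrt{\pi_0/(MA)}\;\tau^{(\beta+3)/2}+C\tau\Big\}\mathcal N.$$

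The first term dominates, because $M$ is bounded and $\beta>-1$.

In both cases $|\mathcal B(vF^2)|\le(1+C\epsilon)\mathcal N/\omega$ for large $D$. This proves (11).

**Step 3: a measure with the same low frequencies.** Define the distribution $\Theta(\phi)=\mathcal L_m(vu^2\phi)$. Its Fourier transform $\hat\Theta(t)=\Theta(e^{it\,\cdot})$ is continuous. Formula (8) with a fixed small $h$ gives

$$|\hat\Theta(t)|\le D^{o(1)}M(1+|t|). \tag{12}$$

Here we used (F2) when $\pi_0=0$, and $M=D^{-o(1)}$ when $\pi_0>0$.

Let $\psi$ be smooth and supported in $(-T_1/2,T_1/2)$. Write $\hat\psi=F_1+iF_2$ with $F_1,F_2\in\mathcal F_{T_1}$. Since $uF_1,uF_2\in\mathcal F_\tau$, (11) gives

$$\iint\hat\Theta(t-t')\psi(t)\overline{\psi(t')}\,dt\,dt'=\Theta(F_1^2)+\Theta(F_2^2)\ge0.$$

So $\hat\Theta$ is positive definite on $(-T_1,T_1)$.

Krein's (1940) extension theorem states that a continuous positive definite function on a symmetric interval agrees there with the Fourier transform of a finite positive measure. Call this measure $Q_1$; its mass is $\hat\Theta(0)$. Define $\Delta$ by

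$$\hat\Delta(t)=\frac1t\int_0^te^{im(t-t')}\{\hat Q_1(t')-\hat\Theta(t')\}\,dt'.$$

Then $-(x-m)\Delta'=Q_1-\Theta$. Moreover $\hat\Delta$ vanishes on $(-T_1,T_1)$ and obeys the bound (12).

**Step 4: localization.** Apply Lemma 2 with $a=0$. The function $1-\chi vu^2$ takes values in $[0,1]$. It vanishes on a fixed neighborhood of zero, which contains $m$ for large $D$. Therefore

$$Q^*=\mathcal L_m+\chi(Q_1-\Theta)=\chi\,Q_1+(1-\chi vu^2)(1-m/x)\,Q$$

is a finite positive measure.

Here $s^2=1/(1+\epsilon)$. Fourier inversion gives

$$\sup|(\Delta*\varphi_s)'|\le D^{o(1)}Me^{-s^2T_1^2/2}=D^{o(1)}MS^{-(1+\epsilon)/2}.$$

So $|b(x)|$ and $\zeta(x)$ are at most $D^{o(1)}MS^{-(1+\epsilon)/2}e^{-\gamma x^2/2}$. By (F4), $p\ge cBe^{-\gamma x^2/2}$. Consequently

$$D\,d_H^2(p,H^**\varphi)\le D^{o(1)}\frac{DM^2}{B}\,S^{-1-\epsilon}=D^{o(1)}S^{-\epsilon}\to0.$$

Coverage of $m$ under $H^*$ now transfers to $G$. Applying this at both endpoints gives the statement on length. $\square$

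## Supplementary Section 4. Remaining Proofs

**Proof of Proposition 1.** Fix $m$. The density $G*\varphi_\epsilon$ is bounded and Lipschitz. Mix it, with weight $\epsilon$, with a triangular density centered at $m$. If the triangle is narrow enough, the mixture is uniformly continuous and has its unique maximum at $m$. It therefore describes a member of the class with shift $m$. As $\epsilon\to0$, the resulting law of the data converges in total variation to the true one. This proves (a).

Under this alternative, the probability that all $D$ effects are negative tends to one as $\epsilon\to0$ and then $m\to\infty$. Every reported increase is then false. So, under the true law, the expected fraction of discoveries that are increases is at most $q$, with $0/0=0$. Letting $m\to-\infty$ gives the same bound for decreases. The two fractions sum to the indicator that a discovery is made. $\square$

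**Proof of Corollary 1.** On $\mathcal E$, a false report at threshold $t$ requires $|Z_d|\ge t$. Apply the coverage argument of Theorem 1 to the $|Z_d|$. With probability at least $1-\alpha$,

$$\#\{d:|Z_d|\ge t\}\le D\Big(\sqrt{2\bar\Phi(t)}+\eta\Big)^2\quad\text{for all }t\ge0.$$

This proves the first claim.

For the second, $\eta\to0$ and $\Pr(\mathcal E)\to1$. For any sequence of witnesses $H_D\in\mathcal U_{m_D}$ satisfying (5), $H_D*\varphi_\sigma\to P$ weakly. Dividing characteristic functions shows that $H_D\to G$ weakly. Let $m\in[-\infty,\infty]$ be a limit point of $m_D$. The distribution function of $G$ is then convex to the left of $m$ and concave to the right, which forces $m=0$.

So $m_\pm\to0$ in probability. Hence $R_t/D$ converges uniformly, in probability, to $\Pi(t)=\Pr(|X_d|\ge\sigma t)$, as does its counterpart with $\mu$ known.

The likelihood ratio of $|X_d|/\sigma$ to $|Z_d|$ is $\int e^{-y^2/(2\sigma^2)}\cosh(ty/\sigma)\,dG(y)$. It is strictly increasing and unbounded in $t$. Thus $\Pi(t)/\{2\bar\Phi(t)\}$ increases strictly from one to infinity. Both procedures' thresholds converge to the unique root of $2\bar\Phi(t)=q\Pi(t)$. Continuity of $P$ completes the proof. $\square$

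**Proof of Corollary 2.** Let $E_0$ be the law of $\sigma_dZ_d$. Let $\mathcal E$ now be the event that both true laws are compatible. It has probability at least $1-\alpha$, which gives honesty.

On $\mathcal E$, a translate of any witness $E$ is within $O(\eta)$ of $E_0$ in Kolmogorov distance. Comparing the two at the center of symmetry shows that the translation is $O(\eta)$. Since $E_0$ has a bounded density, $E$ itself is within $O(\eta)$ of $E_0$. Therefore $H*E_0$ and $G*E_0$ differ by $O(\eta)$ on every interval.

Repeat the proof of (9) with $\hat\psi_1=\hat\psi/\hat E_0$. We have

$$\hat E_0(t)=\mathbb E\,e^{-\sigma_d^2t^2/2}\ge c\,e^{-(1+\epsilon)\sigma_{\min}^2t^2/2}.$$

The first two derivatives of $1/\hat E_0$ are bounded by $C(1+t^2)/\hat E_0$. As $(1+\epsilon)(1-\epsilon)^2<1$, (9) still holds, and part (a) follows.

For part (b), the $\sigma_d$, the $X_d$ and all within-condition contrasts can be simulated from model (1) with $\sigma=\sigma_{\min}$. Any honest set in the present model thus yields an honest set in that one. $\square$

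**Proof of Corollary 3.** Honesty is immediate. As in Corollary 1, any sequence of witnesses $H_D\in\mathcal U^\delta_{m_D}$ converges weakly to $G$. By tightness, their heaviest intervals stay bounded.

By the portmanteau theorem, any limit of these intervals has at least as much $G$-mass as every open interval of length $\delta$. Since $G$ has no atom in $(-4\delta,4\delta)$ except possibly at zero, the limit is heaviest for $G$ and so contains zero. Hence $|m_D|\le2\delta$ eventually.

The law $H_D$ is then unimodal about $m_D$ on $(-2\delta,2\delta)$. So the left side of (3) is nonnegative for $\phi\ge0$ supported there. In the proof of Theorem 2(a), multiply $\phi$ by a smooth nonnegative cutoff supported in a small neighborhood of zero and equal to one near zero. Every integral changes by less than any power of $1/\tau$, so (10) and its consequences are unchanged. $\square$
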